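# A Short Proof of Level-Shift Ascent for Fair Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhang and Nguyen relax fair subset selection to a soft minimum of log-determinants over orthonormal frames. They prove that a large level shift makes their damped self-consistent field (SCF) iteration monotone. We give a simpler proof of the full statement. A Cayley transform shows that the objective extends smoothly and also bounds its derivatives. One trace identity handles damping, with no singular value decomposition, explicit spectrum or principal angles. The proof also improves the explicit shift. For budget $k$, temperature $\tau$ and joint condition number $\kappa$, the value $(\kappa-1)/k+2(\sqrt\kappa-1)^2/(\tau k)$ suffices, whatever the number of items.

## 1 Introduction

A small training set has to serve several categories with the same items. Xu, Zhang and Nguyen (2026) give each category a log-determinant score and maximize a soft minimum of the scores. Their relaxed solver freezes a symmetric matrix at the current frame and moves part of the way toward its leading eigenspace. The frozen matrix only models the objective, so such a move can lower the true score.

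Their main analytic result is that a sufficient level shift prevents this. It consists of the proposition *Level shift implies the NEPv Ansatz*, its extension to damped and restricted steps, and its explicit constants. We restate all three parts as Theorem 1. The original proof draws on their Stiefel gradient formula and on a complete diagonalization of the frozen matrix, and it follows the damped step through each principal plane. Its explicit shift grows with the number of items and with the inverse square of the ridge. How much of this structure does ascent need? How large must the shift be?

**Contributions.**

1. **A simpler proof.** Two matrix identities replace the spectral analysis, the trigonometry and the matrix square roots in the analysis of the objective. We keep the original Taylor step, since the statement itself involves a Hessian bound (Section 4, Appendices A.1–A.3).
2. **A smaller shift and its limits.** The same argument gives a dimension-free shift that is linear in $\kappa$. For $\tau\le1$ and $\kappa\ge2$, it is within a factor of 8 of the least shift for which the frozen trace always certifies the gain (Section 5).

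The other theoretical claim in their abstract is a lower bound for greedy selection. It is independent of the solver, and Appendix B shortens its proof.

## 2 Background and Related Work

We first recall the SCF results closest to the theorem, and then the origins of our tools.

**Level shifting.** The device is due to Saunders and Hillier (1973). Cancès and Le Bris (2000) and Levitt (2012) analyze large shifts for the Hartree–Fock equations, and Bai, Li and Lu (2022) determine local rates. Li (2023) bases a general theory of eigenvector-dependent eigenvalue problems on the *NEPv Ansatz*. With constant $\omega=1$, it asks that the objective gain be at least the frozen trace gain. For the objective studied here, the only earlier proof we know is that of Xu, Zhang and Nguyen (2026). We take from them the extension $g$ below, the use of Taylor's formula with second-order diagonal blocks, and the covariance form of the soft-min Hessian.

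**Reflections and Cayley transforms.** Lai, Lim and Ye (2020) simplify Grassmannian optimization by representing a projector $P$ by the reflection $2P-I$. The Cayley transform is an established tool for principal minors, which correspond to diagonal $P$ (see Rump, 2003). Lemma 1 applies it to general $P$. Beyond elementary matrix calculus, our proofs use only the Courant–Fischer principle and the identity $\det(I+XY)=\det(I+YX)$.

## 3 The Relaxation and Its Ascent Theorem

We define the objective, the iteration and the extension, and then state the theorem.

**The objective.** Fix $1\le k<n$, $\tau>0$, $\rho>0$, and symmetric $n\times n$ kernels $L_1,\dots,L_M\succeq\rho I$. A *frame* is a matrix $V\in\mathbb R^{n\times k}$ with $V^\top V=I$. Write $P=VV^\top$ and $P^\perp=I-P$, and put

$$
d_q(V)=\tfrac1k\log\det(V^\top L_qV),\qquad
f(V)=-\tau\log\Big[\tfrac1M\sum_q e^{-d_q(V)/\tau}\Big].
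$$

The soft-min weights $w_q$ are proportional to $e^{-d_q/\tau}$ and sum to one.

**The iteration.** For $\beta>0$, the residual and the frozen matrix are

$$
R=\tfrac1k\sum_q w_q\,P^\perp L_qV(V^\top L_qV)^{-1},\qquad
H=\beta P+RV^\top+VR^\top. \tag{1}
$$

In the original notation $R=A_\perp$, $H=H_{\tau,\sigma}$ and $\beta=1/k+\sigma$. Let $\widetilde V$ be a frame for the leading $k$-dimensional eigenspace of $H$, and let $\operatorname{Polar}(X)=X(X^\top X)^{-1/2}$. A step with damping $\alpha\in(0,1]$ is

$$
U=\widetilde V\operatorname{Polar}(\widetilde V^\top V),\qquad
Y=\alpha U+(1-\alpha)V,\qquad
V^+=\operatorname{Polar}(Y). \tag{2}
$$

Write $P^+=V^+(V^+)^\top$. A *restricted* step fixes a matrix $W$ with orthonormal columns whose range strictly contains that of $V$. It applies (1) and (2) to the kernels $W^\top L_qW$ at the frame $W^\top V$, and multiplies the result by $W$.

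**The extension.** On the convex set $\mathcal D=\{X=X^\top:0\preceq X\preceq I\}$, define

$$
\bar d_q(X)=\tfrac1k\log\det\big(I+(L_q-I)X\big),\qquad
g(X)=-\tau\log\Big[\tfrac1M\sum_q e^{-\bar d_q(X)/\tau}\Big].
$$

The identity $\det(I+XY)=\det(I+YX)$ gives $\bar d_q(P)=d_q(V)$, so $g(P)=f(V)$.

**Theorem 1 (Level-shift ascent).** *The function $g$ is smooth near $\mathcal D$. Let $B$ be any bound for $\|\nabla g\|_2$ on $\mathcal D$, and let $C$ be any bound there for the operator norm of the Hessian in the Frobenius metric.*

*(a) For every frame $V$ and every rank-$k$ orthogonal projector $Q$, with $\Delta=Q-P$,*

$$
g(Q)-g(P)\ \ge\ \operatorname{tr}(H\Delta)+\frac{\beta-2B-C}{2}\,\|\Delta\|_F^2 .
$$

*(b) If $\beta\ge2B+C$, the NEPv Ansatz holds with $\omega=1$. Every step (2) is well defined and satisfies $f(V^+)\ge f(V)$. The same holds in every restricted problem.*

*(c) Let $t=\max_q\max\{\|L_q-I\|_2,\|L_q^{-1}-I\|_2\}$. Then one may take*

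$$
B=\frac tk,\qquad C=\frac{t^2}{k}+\frac{nt^2}{\tau k^2}.
$$

The original constants have $r=a+a^2/\min(1,\rho)$ in place of $t$, where $a=\max_q\|L_q-I\|_2$. They follow from (c), because $I-L^{-1}=(L-I)-(L-I)^2L^{-1}$ gives $t\le r$.

## 4 Two Identities, and Why They Suffice

The first identity controls the objective and the second controls the step. Proofs are in Appendix A.

**(1) The Cayley transform.** Let $L$ be one of the kernels, let $X\in\mathcal D$, and put $Z=(L+I)^{-1}(L-I)$ and $J=2X-I$.

**Lemma 1 (Cayley factorization).** *We have*

$$
I+(L-I)X=\tfrac12(L+I)(I+ZJ). \tag{3}
$$

*This matrix has positive determinant. The matrix $T(X)=(I+(L-I)X)^{-1}(L-I)$ is symmetric, and $\|T(X)\|_2\le t$.*

In words, each category determinant is a constant times the determinant of the identity plus a strict contraction. A geometric series then supplies every bound we need.

**(2) The damped gain.** Put $H_0=H-\beta I$ and $\Gamma=U^\top H_0U$. The undamped step raises the frozen trace by $\operatorname{tr}\Gamma$.

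**Lemma 2 (Damping keeps a share of the gain).** *For every $\beta>0$, the step (2) is well defined and $\Gamma\succeq0$. With $D=\alpha^2I+2\alpha(1-\alpha)U^\top V$,*

$$
\operatorname{tr}\big(H(P^+-P)\big)
=\operatorname{tr}\big((D+(1-\alpha)^2I)^{-1}D\,\Gamma\big)
\ \ge\ \frac{\alpha^2}{\alpha^2+(1-\alpha)^2}\operatorname{tr}\Gamma . \tag{4}
$$

The identity uses the invariance of the range of $U$, so the eigenvectors never have to be found.

**What is removed.** The table compares the two proofs.

| Task | Xu, Zhang and Nguyen | This proof |
|---|---|---|
| $g$ is well defined | Symmetrization with $X^{1/2}$ | Identity (3) |
| Derivative bounds | A separate inverse identity with $X^{1/2}$ | Identity (3) |
| Matching $\nabla g$ with $H$ | Stiefel gradient and horizontal tangents | One matrix product |
| The step is well defined | SVD of $R$, full spectrum, angle bound | Courant–Fischer |
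| Damped ascent | Principal planes, damped-angle formula, trigonometric monotonicity | Identity (4) |
| Second-order terms | Taylor's formula and block signs | The same idea, read off from $Q^2=Q$ |

## 5 The Shift and Its Limits

**When the shift suffices.** Multiplying all kernels by a positive constant leaves the iteration unchanged, so we may center their spectra at one before applying Theorem 1.

**Proposition 1 (Dimension-free shift).** *Suppose $0\prec\lambda_-I\preceq L_q\preceq\lambda_+I$ for all $q$, and let $\kappa=\lambda_+/\lambda_-$. Then Theorem 1(a) and (b) hold with $2B+C$ replaced by*

$$
\beta_\kappa=\frac{\kappa-1}{k}+\frac{2(\sqrt\kappa-1)^2}{\tau k}.
$$

For fixed $\lambda_+$, $k$ and $\tau$, and a small ridge $\lambda_-=\rho$, this is of order $1/\rho$. The original explicit bound is of order $n/\rho^2$.

**When the certificate fails.** Two categories that pull in opposite directions force a shift of the same order as $\beta_\kappa$.

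**Proposition 2 (Lower bound).** *For all $k$, $\tau>0$ and $\kappa>1$, there are two kernels on $\mathbb R^{2k}$ satisfying the hypothesis of Proposition 1 for which the NEPv Ansatz with $\omega=1$ requires*

$$
\beta\ge\frac{(\kappa-1)^2}{2\kappa\tau k}.
$$

The ratio of $\beta_\kappa$ to this bound is $2\kappa\tau/(\kappa-1)+4\kappa/(\sqrt\kappa+1)^2$. It is at most 8 when $\tau\le1$ and $\kappa\ge2$.

## 6 Discussion and Future Work

Ascent needs only the derivative bounds from (3) and the invariance of the leading eigenspace. The explicit spectrum found by Xu, Zhang and Nguyen remains useful for describing step angles and local rates.

Proposition 2 concerns the trace certificate for general positive-definite kernels. It does not exclude monotone iterates at smaller shifts, which their experiments exhibit. Explaining those shifts would require a bound adapted to the trajectory. Like the original theorem, our results concern the relaxed objective and give no guarantee for rounding.

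## A Technical Appendix

Sections A.1–A.3 contain the whole proof of Theorem 1. Section A.4 proves the two additional results of Section 5.

### A.1 The Cayley factorization

*Proof of Lemma 1.* The right side of (3) is $\frac12(L+I)+\frac12(L-I)(2X-I)$, which equals the left side. The spectrum of $L$ lies in $[(1+t)^{-1},1+t]$, so $\|Z\|_2\le z:=t/(2+t)<1$. Also $\|J\|_2\le1$. Hence $\det(I+ZJ)>0$, and

$$
T(X)=2(I+ZJ)^{-1}Z=2(Z-ZJZ+ZJZJZ-\cdots).
$$

Every term is symmetric, and the sum has norm at most $2z/(1-z)=t$. ∎

### A.2 The damped gain

*Proof of Lemma 2.* Since $V^\top R=0$, the form $x^\top Hx$ equals $\beta\|x\|^2$ on the range of $V$ and vanishes on its orthogonal complement. Courant–Fischer gives $\lambda_k(H)\ge\beta>0\ge\lambda_{k+1}(H)$. So the leading eigenspace is unique and contains no nonzero vector orthogonal to $V$. Thus $\widetilde V^\top V$ is invertible, $U$ is defined, and $\Gamma\succeq0$. The matrix $U^\top V$ is the positive-definite factor in the polar decomposition of $\widetilde V^\top V$, so $D$ is symmetric and $D\succeq\alpha^2I$.

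Expand $Y=\alpha U+(1-\alpha)V$, using $H_0U=U\Gamma$ and $V^\top H_0V=0$:

$$
Y^\top Y=D+(1-\alpha)^2I\succ0,\qquad
Y^\top H_0Y=\tfrac12(D\Gamma+\Gamma D).
$$

Therefore $V^+$ is defined and $P^+=Y(Y^\top Y)^{-1}Y^\top$. Since $\operatorname{tr}(HP)=\beta k$ and $D$ commutes with $Y^\top Y$,

$$
\operatorname{tr}\big(H(P^+-P)\big)=\operatorname{tr}(H_0P^+)
=\operatorname{tr}\big((Y^\top Y)^{-1}D\,\Gamma\big).
$$

Finally, $D\succeq\alpha^2I$ gives $(Y^\top Y)^{-1}D\succeq\frac{\alpha^2}{\alpha^2+(1-\alpha)^2}I$. ∎

### A.3 Level-shift ascent

*Proof of Theorem 1.* By Lemma 1 the determinants are positive on $\mathcal D$, so $g$ is smooth near $\mathcal D$. Let $T_q$ be the matrix of Lemma 1 for $L_q$. Jacobi's formula gives $\nabla g=\frac1k\sum_qw_qT_q$, where $w$ denotes the soft-min weights at the point of evaluation.

*(a)* Let $G=\nabla g(P)$ and $A_q=L_q-I$. The product $(I+A_qP)A_qV=A_qV(V^\top L_qV)$ shows that $T_q(P)V=A_qV(V^\top L_qV)^{-1}$. Hence $P^\perp GV=R$, and (1) becomes

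$$
H=\beta P+P^\perp GP+PGP^\perp .
$$

Expanding $(P+\Delta)^2=P+\Delta$ gives

$$
\Delta^2=\Delta-P\Delta-\Delta P=P^\perp\Delta P^\perp-P\Delta P .
$$

Taking traces gives $\|\Delta\|_F^2=-2\operatorname{tr}(P\Delta)$. Multiplying by the orthogonal matrix $I-2P$ gives $(I-2P)\Delta^2=P^\perp\Delta P^\perp+P\Delta P$. Therefore, as $\Delta^2\succeq0$,

$$
\operatorname{tr}\big((G-H)\Delta\big)
=\operatorname{tr}\big(G(I-2P)\Delta^2\big)+\tfrac\beta2\|\Delta\|_F^2
\ \ge\ \big(\tfrac\beta2-B\big)\|\Delta\|_F^2 .
$$

Taylor's formula on the segment from $P$ to $Q$ gives $g(Q)-g(P)\ge\operatorname{tr}(G\Delta)-\frac C2\|\Delta\|_F^2$. The two inequalities together prove (a).

*(b)* For $\beta\ge2B+C$, part (a) gives $g(Q)-g(P)\ge\operatorname{tr}(H\Delta)$, which is the Ansatz. At $Q=P^+$ the right side is nonnegative by Lemma 2.

By (1), a restricted problem has residual $W^\top R$ and frozen matrix $W^\top HW$. Its objective gain and trace gain at a frame $\widehat V$ are thus those of the full problem at $W\widehat V$. So it inherits (a), and Lemma 2 applies to it with the kernels $W^\top L_qW$.

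*(c)* The derivative of $T_q$ in a symmetric direction $E$ is $-T_qET_q$. Differentiating the weights as well,

$$
\nabla^2g[E,E]=-\frac1k\sum_qw_q\operatorname{tr}(T_qET_qE)
-\frac1{\tau k^2}\operatorname{Var}_{q\sim w}\operatorname{tr}(T_qE).
$$

Lemma 1 gives $|\operatorname{tr}(T_qET_qE)|\le t^2\|E\|_F^2$ and $|\operatorname{tr}(T_qE)|\le t\sqrt{\operatorname{rank}E}\,\|E\|_F$. Hence, on $\mathcal D$,

$$
\|\nabla g\|_2\le\frac tk,\qquad
\big|\nabla^2g[E,E]\big|\le\Big(\frac{t^2}k+\frac{t^2\operatorname{rank}E}{\tau k^2}\Big)\|E\|_F^2 . \tag{5}
$$

Since $\operatorname{rank}E\le n$, this proves (c). ∎

### A.4 The size of the shift

*Proof of Proposition 1.* Divide all kernels by $\sqrt{\lambda_-\lambda_+}$. This adds a constant to $f$ and leaves $H$ unchanged, and now $t\le\sqrt\kappa-1$. The proof of (a) uses the Hessian only in the direction $\Delta$, whose rank is at most $2k$. By (5), we may therefore replace $2B+C$ by $(2t+t^2)/k+2t^2/(\tau k)$, which is at most $\beta_\kappa$. ∎

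*Proof of Proposition 2.* Put $s=(\kappa-1)/(2\sqrt\kappa)$ and

$$
L_\pm=\begin{pmatrix}I_k&\pm sI_k\\ \pm sI_k&(1+2s^2)I_k\end{pmatrix},\qquad
V_\theta=\begin{pmatrix}\cos\theta\,I_k\\ \sin\theta\,I_k\end{pmatrix}.
$$

Both kernels have the positive eigenvalues $1+s^2\pm s\sqrt{1+s^2}$, whose ratio is $(\sqrt{1+s^2}+s)^2=\kappa$. The scores are

$$
d_\pm(V_\theta)=\log(1\pm s\sin2\theta+2s^2\sin^2\theta)=\pm2s\theta+O(\theta^3),
$$

so

$$
f(V_\theta)-f(V_0)=-\tau\log\cosh(2s\theta/\tau)+O(\theta^3)=-2s^2\theta^2/\tau+O(\theta^3).
$$

At $V_0$ the weights are equal and $R=0$, so the frozen trace gain is $-\beta k\sin^2\theta$. Letting $\theta\to0$ in the Ansatz gives $\beta\ge2s^2/(\tau k)$, which is the stated bound. ∎

## B The Greedy Lower Bound without an Auxiliary Parameter

This appendix uses the hub instance of Xu, Zhang and Nguyen. Setting the hub perturbation equal to the membership floor removes their auxiliary parameter. One increasing sequence then accounts for both greedy and swaps.

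**The discrete scores.** Items have unit feature vectors with Gram matrix $K$, and the floor is $\eta\in(0,1)$. Category $q$ has kernel $\Omega_qK\Omega_q$, where the diagonal matrix $\Omega_q$ is 1 on members and $\eta$ elsewhere. A subset $S$ containing $n_q(S)$ members has score $d_q(S)=|S|^{-1}\log\det(\Omega_qK\Omega_q)_S$. Factoring out $\Omega_q$ gives

$$
\min_qd_q(S)=\frac{\log\psi(S)}{|S|}+2\log\eta,\qquad
\psi(S)=\eta^{-2\min_qn_q(S)}\det K_S .
$$

Greedy repeatedly adds the item that maximizes $\min_qd_q$, or equivalently $\psi$.

**Proposition 3 (Greedy loss).** *Let $M\ge2$, let $k>M$ be a multiple of $M$, and let $0<\eta<1$. There is an instance on which greedy, followed by improving one-item swaps, falls short of another size-$k$ subset in $\min_qd_q$ by exactly*

$$
2\Big(\frac1M-\frac1k\Big)\log\frac1\eta-\frac1k\log\big(k-(k-1)\eta^2\big).
$$

The subtracted term is less than $(\log k)/k$ and tends to it as $\eta\to0$, which recovers the original statement.

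*Proof.* Let $e_0,\dots,e_{2k}$ be orthonormal. Take $k$ hubs $\sqrt{1-\eta^2}\,e_0+\eta e_j$ for $1\le j\le k$, each in every category. Take $k$ single-category items $e_{k+1},\dots,e_{2k}$, with $k/M$ in each category.

A set of $m$ hubs and at most one other item has minimum count $m$. Its Gram determinant is $\det(\eta^2I_m+(1-\eta^2)\mathbf 1\mathbf 1^\top)$, so

$$
\psi=1+m(\eta^{-2}-1).
$$

This increases strictly with $m$. Hence greedy selects all $k$ hubs, and every swap lowers the score. The $k$ single-category items have $\psi=\eta^{-2k/M}$. Taking the logarithm of the ratio and dividing by $k$ gives the claim. ∎
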